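# The Price of Causality in First-Order Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum-time value of an optimization instance is the least number $K$ of gradient steps that reach a given tolerance when the step coefficients are chosen with full knowledge of the objective. On a quadratic, a Krylov method matches this value without such knowledge. We determine what matching it costs beyond the quadratic. On strongly convex polynomials of even degree $p\ge4$, the number of oracle queries necessary and sufficient to solve every instance of value $K$ is $(p-1)^{(1/6+o(1))K^3}$. If the benchmark is gradient descent with the best step sizes, the number is $(p-1)^{(1/2+o(1))K^2}$, and one formula covers every memory length in between. The upper bound is deterministic and independent of dimension, conditioning, and tolerance. The lower bound holds for all randomized methods, on objectives arbitrarily close to a quadratic on bounded sets. Hence no first-order method is even approximately instance-optimal on convex quartics, and interpolation over a grid of schedules is optimal to leading order in the exponent. On general smooth strongly convex objectives the cost is unbounded, already for two steps of constant size.

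**Index Terms.** Optimization algorithms, minimum-time control, oracle complexity, instance optimality, lower bounds, conjugate gradient.

## I. Introduction

Classical complexity theory rates a first-order method by the hardest member of a function class [2], [3]. On convex quadratics much more is true. Conjugate gradient [4] and its minimal-residual variant [5] match, on each instance separately, the best combination of gradients that could have been chosen in hindsight; see also [6]. In the terminology of [7], they are instance-optimal. We ask how much of this survives when the objective is not quadratic.

Mudrik, Kaminer, and Khargonekar [1] supplied the benchmark that makes the question precise. They treat the coefficients of a span method as controls and define the value of an instance as the minimum time to reach a small gradient. They identify the value of a quadratic with a controllability index and show that curvature can lower it. They call the gap between a runnable method and this benchmark the price of causality, and they leave open how closely the benchmark can be realized off the quadratic.

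Three lines of work come near this question. The first improves on the worst case by using the Hessian spectrum [8], the observed history [9], or the best fixed scaling along the method's own trajectory [10]. None of these competes with the best trajectory on the instance. The second studies step-size schedules fixed before the objective is chosen [11], [12], whereas the benchmark of [1] chooses the schedule afterwards. The third bounds the number of sample problems needed to tune step sizes [13], [14], and does not count queries to an unknown objective. To our knowledge, no bound on the price of causality in terms of the value alone was known beyond the quadratic.

We determine this price for polynomial objectives. Let $Q_{p,m}(K)$ be the number of queries needed to solve every strongly convex instance of degree at most $p$ that some schedule using the last $m$ gradients solves in $K$ steps. For even $p\ge4$ and $m\le K$ we prove (Thm. 2)
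$$
\log_{p-1}Q_{p,m}(K)=\binom{K+1}{3}-\binom{K-m+1}{3}+O(mK\log K).
$$
The price is thus at most $K+2$ in degree two and $3^{(1/6+o(1))K^3}$ in degree four. On the hard instances the benchmark lands exactly on the minimizer, while every randomized method is held to the worst-case accelerated rate (Thm. 1). Without a degree bound there is no finite price (Prop. 2).

The upper bound rests on the fact that the iterates are polynomials in the coefficients, which Sharma [14] used to bound sample complexity. The main work is the lower bound. Many lower bounds for randomized methods hide information behind regions where part of the objective is flat [15]. A polynomial has no such regions, and an exact oracle exposes a small modification of it at almost every point. We first build a zero-chain [3], [15] whose reachable set spans a space of nearly the largest possible dimension. We then plant a shortcut to the minimizer at one reachable point and mask it with a random polynomial. Planted signals in Gaussian matrices were used for query lower bounds in [16]. Our mask must also have zero gradient at every candidate point, and an algebraic argument shows that $T$ queries still expose at most $2T$ candidates.

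Section II defines the value and the price, and Sec. III gives the upper bound. Section IV treats smooth objectives, where the planting idea is simplest. Section V proves the lower bound for polynomials, and Sec. VI concludes. Three technical proofs appear in the appendices.

## II. Problem Formulation

Let $f:\mathbb R^d\to\mathbb R$ be continuously differentiable. The oracle returns $(f(z),\nabla f(z))$ exactly, an instance is a pair $(f,z_0)$, and for $\varepsilon\ge0$ the target is $\mathcal T_\varepsilon=\{z:\|\nabla f(z)\|\le\varepsilon\}$. A *form* is a homogeneous polynomial. For objectives of degree $p$ we write $q=p-1$.

### A. Schedules and the minimum-time value

The class $\mathcal C_m$ of methods with memory $m$ consists of the iterations
$$
z_{k+1}=z_k-\sum_{j=\max(0,\,k-m+1)}^{k}c_{k,j}\,\nabla f(z_j),\qquad c_{k,j}\in\mathbb R. \tag{1}
$$
A coefficient array is called a schedule. The class $\mathcal C_1$ is gradient descent. Over a horizon $K$, every $m\ge K$ gives the full span class of [1], so we take $m\le K$ in all bounds.

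**Definition 1 (Minimum-time value, after [1]).** The value $V^m_\varepsilon(f,z_0)$ is the least $K$ such that some schedule of $\mathcal C_m$ has $z_K\in\mathcal T_\varepsilon$.

### B. Runnable methods and the price of causality

A runnable method selects each query point as a measurable function of a random seed and the earlier oracle answers. It may know the dimension, the start, the tolerance, and all class parameters. Its queries need not lie in the gradient span, and its computations are free. It *solves an instance within $T$ queries* if one of its first $T$ query points lies in $\mathcal T_\varepsilon$.

**Definition 2 (Price of causality).** The price $Q_{p,m}(K)$ is the least $T$ with the following property. For every $d$, $z_0$, and $\varepsilon\ge0$, some runnable method solves within $T$ queries, with probability at least $1/2$, each strongly convex polynomial $f$ of degree at most $p$ with $V^m_\varepsilon(f,z_0)\le K$.

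**Example 1 (Quadratics).** If $f$ is quadratic, the iterate $z_K$ of (1) lies in an affine Krylov space of dimension at most $K$. The gradient on that space is determined by $K+1$ queries, and one more query visits the point where its norm is least. Hence $Q_{2,m}(K)\le K+2$.

A strongly convex polynomial has even degree, so the next case is $p=4$. The answer is governed by the exponent
$$
E_m(K)=\sum_{k=1}^{K}\min(k,m)\,(K-k). \tag{2}
$$
For $m\le K$ it equals $\binom{K+1}3-\binom{K-m+1}3$.

## III. The Upper Bound: Interpolation over Schedules

On a polynomial objective, finitely many schedules determine the outcome of all others. Algorithm 1 uses this to match the benchmark without knowing the value in advance.

> **Algorithm 1** (Interpolation over schedules)
>
> Query $z_0$ and stop if $z_0\in\mathcal T_\varepsilon$. Then, for $K=1,2,\dots$:
>
> 1. Run every $K$-step schedule in which each coefficient $c_{k-1,j}$ belongs to $\{0,1,\dots,q^{K+1-k}\}$.
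> 2. Recover the maps $c\mapsto z_K(c)$ and $c\mapsto\nabla f(z_K(c))$ by tensor-product Lagrange interpolation.
> 3. If some real array $c$ has $\|\nabla f(z_K(c))\|\le\varepsilon$, query $z_K(c)$ and stop.

Step 3 is a semialgebraic feasibility problem, and deciding it requires no queries.

**Proposition 1 (Finite price).** Let $f$ be any polynomial of degree at most $p$, where $p\ge2$, and let $V^m_\varepsilon(f,z_0)\le K$. Algorithm 1 solves the instance within $(K+1)^2\,2^{mK}q^{E_m(K+1)}$ queries.

*Proof.* Fix one of the $\min(k,m)$ coefficients $c_{k-1,j}$ that produce $z_k$. Earlier iterates do not depend on it, and $z_k$ has degree at most one in it. Applying $\nabla f$ multiplies degrees by at most $q$. By induction, $z_K$ and $\nabla f(z_K)$ have degree at most $q^{K+1-k}$ in this coefficient. The interpolation is therefore exact, and the algorithm stops by horizon $K$. The grid at that horizon has
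$$
\prod_{k=1}^K\bigl(q^{K+1-k}+1\bigr)^{\min(k,m)}\le 2^{mK}q^{E_m(K+1)}
$$
points. There are at most $K$ horizons, at most $K$ queries per schedule, and two further queries. ∎

## IV. The Smooth Case: Two Steps Can Be Hidden

Both of our lower bounds attach a hidden shortcut to a hard quadratic
$$
h(y)=\tfrac12y^\top Ay-b^\top y,\qquad y\in\mathbb R^n, \tag{3}
$$
where $b$ is a fixed, known unit vector. Write $\theta_\kappa=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

**Lemma 1 (Hard quadratics).** Let $\kappa>1$, $0<\theta<\theta_\kappa$, and $T\ge1$. There are $n$ and a random matrix $A$ with $I\preceq A\preceq\kappa I$ such that, for every runnable method applied to $h$, with probability at least $9/10$ each of its first $T$ queries satisfies $\|Ay-b\|>\theta^T/\sqrt\kappa$.

Randomized lower bounds of order $\sqrt\kappa\log(1/\varepsilon)$ are due to Dereziński, Epperly, and Meyer [18]. Appendix I derives the distributional version we need from the Wishart argument of Braverman et al. [17].

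**Proposition 2 (No finite price for smooth objectives).** Let $\kappa\ge3$, $0<\theta<\theta_\kappa$, $T\ge1$, and $\varepsilon=\theta^T/\sqrt\kappa$. There are a start $z_0$ and a random $f\in C^2$, with $\frac12I\preceq\nabla^2f\preceq(\kappa+\frac12)I$ everywhere and $\|\nabla f(z_0)\|=O(\kappa^2T)$, such that:

(a) gradient descent with some constant step size in $[1/\kappa,\,3/(2\kappa)]$ reaches the minimizer in two steps;

(b) every runnable method fails to solve the instance within $T$ queries with probability at least $4/5$.

*Proof.* Define $\psi$ by $\psi(0)=\psi'(0)=0$ and
$$
\psi''(t)=\begin{cases}\kappa,&t\ge0,\\ \kappa/(1-t)^2,&-\frac12\le t\le0,\\ 4\kappa/9,&t\le-\frac12.\end{cases}
$$
Take $h$ from Lemma 1, and put $f_0(u,y)=R^2\psi(u/R)+h(y)$ and $z_0=(R,0)$. The Hessian of $f_0$ has spectrum in $[1,\kappa]$.

Let $N=10T$, draw $i$ uniformly from $\{1,\dots,N\}$, and set $\beta=i/(2N)$ and $\alpha=(1+\beta)/\kappa$. A step of size $\alpha$ leads to $z_1=(-\beta R,\alpha b)$. Since $\psi'(-\beta)=-\beta/\alpha$, a second such step brings $u$ to zero. It also brings $y$ to $A^{-1}b$ if the gradient at $z_1$ is increased by $(0,r)$, where
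$$
r=2b-\alpha^{-1}A^{-1}b-\alpha Ab,\qquad\|r\|\le3\kappa.
$$
Let $\chi$ be a smooth radial cutoff, equal to one near the origin and supported in the open unit ball, and set
$$
f(z)=f_0(z)+\langle r,\,y-\alpha b\rangle\,\chi\bigl(4N(z-z_1)/R\bigr).
$$
The added term has Hessian norm $O(\kappa N/R)$, which is at most $1/2$ when $R$ is a large constant times $\kappa N$. It vanishes near $z_0$ and near $(0,A^{-1}b)$. This proves (a).

The $N$ possible supports lie in disjoint slabs of the coordinate $u$. A run of $T$ queries on $f_0$ enters at most $T$ slabs, and for every other $i$ the run on $f$ is identical. By Lemma 1, the failure probability is at least $(9/10)^2$. ∎

The step size in (a) lies in the classical stable range. The relative tolerance is $\theta^T$ up to a factor polynomial in $\kappa$ and $T$. So the promise that two ordinary gradient steps suffice does not improve the accelerated rate.

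## V. The Polynomial Case: Interpolation Is Optimal

A polynomial cannot be modified on a small ball, and Proposition 1 shows that this restriction matters. We replace the disjoint balls of Sec. IV by linearly independent points. Throughout this section $p\ge4$ is even, $K\ge5$, $1\le m\le K$, and
$$
D=K-2,\qquad J_k=\{j:\max(0,k-m)\le j<k\}.
$$

### A. A large reachable span

Introduce indeterminates $a_{k,j}$ for $1\le k<D$ and $j\in J_k$. Define finite sets of monomials as follows. Let $\mathcal M_0=\{1\}$, and for $0\le k<D$ let $\mathcal M_{k+1}$ consist of all products
$$
\mu=\mu_1\cdots\mu_{q-1}\cdot a_{k,j}\,\mu_q,\qquad \mu_1,\dots,\mu_{q-1}\in\mathcal M_k,\quad j\in J_k\cup\{k\},\quad\mu_q\in\mathcal M_j, \tag{4}
$$
with the convention $a_{k,k}=1$. Every $\mathcal M_k$ contains $1$.

Let $X_k=\mathbb R^{\mathcal M_k}$ and $X=X_0\oplus\dots\oplus X_D$. The component $x_{[k]}\in X_k$ of $x\in X$ is its *$k$th layer*, with coordinates $x_{k,\mu}$. For each $\mu\in\mathcal M_{k+1}$ fix one factorization (4), and define $P_{k+1}:X\to X_{k+1}$ by
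$$
P_{k+1}(x)_\mu=x_{k,\mu_1}\cdots x_{k,\mu_{q-1}}\,x_{j,\mu_q}. \tag{5}
$$
We work in $\mathbb R^d=X\oplus\mathbb R\oplus\mathbb R^n$, with points $z=(x,u,y)$, and write $P_k(z)=P_k(x)$. From a point $\zeta_0$ whose layers are $(1,0,\dots,0)$, consider the controlled system
$$
\zeta_k=P_k(\zeta_{k-1})+\sum_{j\in J_k}t_{k,j}\,\zeta_j,\qquad k=1,\dots,D. \tag{6}
$$

**Lemma 2 (Reachable span).** Let $N=\dim X_D$.

(a) $N\ge(2K^2)^{-mK}q^{E_m(K-3)}$.

(b) There are $N$ control arrays $t$ whose trajectories $(\zeta^i_k)_k$, $i=1,\dots,N$, avoid the origin and for which the $D$th layers of $\zeta^1_D,\dots,\zeta^N_D$ form a basis of $X_D$.

*Proof.* (a) Unfolding (4) represents each element of $\mathcal M_D$ by a tree. The root has level $D$ and the leaves have level $0$. A node of level $k+1$ has $q-1$ children of level $k$ and a last child of some level $j\in J_k\cup\{k\}$, and it contributes the factor $a_{k,j}$.

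Take any integers $0\le n_{k,j}\le q^{D-1-k}/(2D^2)$, indexed by $1\le k<D$ and $j\in J_k$. We build, from the root down, a tree with monomial $\prod a_{k,j}^{n_{k,j}}$ whose number $\nu_k$ of nodes of level $k$ satisfies
$$
\nu_k\ge q^{D-k}\Bigl(1-\frac{D-k}{2D}\Bigr).
$$
This holds for $k=D$. If it holds for $k+1$, then
$$
\sum_{j\in J_k}n_{k,j}\le \frac{q^{D-1-k}}{2D}\le\nu_{k+1}.
$$
For each $j\in J_k$ we can therefore give $n_{k,j}$ nodes of level $k+1$ a last child of level $j$, and give the remaining nodes a last child of level $k$. Then $\nu_k\ge q\nu_{k+1}-q^{D-1-k}/(2D)$, which continues the induction. Counting the arrays $(n_{k,j})$ gives
$$
N\ge\prod_{k=1}^{D-1}\Bigl(\frac{q^{D-1-k}}{2D^2}\Bigr)^{\min(k,m)}\ge(2K^2)^{-mK}q^{E_m(D-1)}.
$$

(b) For a real array $a$, let $v_k(a)=(\mu(a))_{\mu\in\mathcal M_k}\in X_k$. This vector is nonzero because $1\in\mathcal M_k$. We choose $t$ so that each $\zeta_k$ has three properties: it vanishes above layer $k$; its $k$th layer is $v_k(a)$; and each lower layer $j$ is a multiple of $v_j(a)$, the multiple being $a_{k,j}$ when $k<D$ and $j\in J_k$.

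These hold for $\zeta_0$. If they hold up to $k-1$, then $P_k(\zeta_{k-1})=v_k(a)$ by (4) and (5). The multiples in the layers $j\in J_k$ of $\zeta_k$ depend on $(t_{k,j})_{j\in J_k}$ through a triangular matrix with unit diagonal, so they can be prescribed.

Thus every $v_D(a)$ is the $D$th layer of a reachable $\zeta_D$. Distinct monomials are linearly independent functions of $a$, so the vectors $v_D(a)$ span $X_D$. ∎

### B. Embedding in a convex objective

Far from the origin, the gradient of a slightly perturbed $\|z\|^p$ is almost radial. A step that nearly cancels the radial part leaves the perturbation in control of the next direction. We use this to realize (6) by gradient steps.

Fix $\kappa\ge3$ and $\delta\in(0,1]$, and let $h$ be as in (3) with $I\preceq A\preceq\kappa I$. For small $\eta>0$ put $\eta_k=\eta^{D+1-k}$ and
$$
\begin{aligned}
\varphi(z)&=\tfrac12\|x\|^2+\tfrac12u^2+\tfrac14(u-x_{[0]})^2+h(y),\\
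\Gamma(z)&=-\sum_{k=1}^D\eta_k\,\langle x_{[k]},P_k(x)\rangle,\\
f_\Psi(z)&=\varphi(z)+\delta\Bigl(\tfrac1p\|z\|^p+\Gamma(z)+\Psi(z)\Bigr).
\end{aligned} \tag{7}
$$
Here $\Psi$ ranges over the space $H$ of forms of degree $p$ whose gradient vanishes on the subspace $Z=\{z:x_{[D]}=0\}$. We fix a Euclidean norm on $H$.

The start is $z_0=(0,1,0)$. The gradient there has $x$-layers $(-\frac12,0,\dots,0)$, $u$-component $\frac32+\delta$, and $y$-component $-b$. It does not depend on $A$, $\eta$, or $\Psi$, and we apply Lemma 2 with $\zeta_0=-2\nabla f_0(z_0)$.

Let $y^\star$ minimize $h(y)+\frac\delta p\|y\|^p$. Then $(A+\delta\|y^\star\|^{p-2}I)y^\star=b$, so $\|y^\star\|\le1$. The point $z^\star=(0,0,y^\star)\in Z$ is a critical point of every $f_\Psi$.

In Lemma 3 and in the proof of Thm. 1, $O(\cdot)$ refers to $\eta\downarrow0$. The constants may depend on all parameters fixed before $\eta$, but not on $A$ or on the method.

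**Lemma 3 (Candidate shortcuts).** For small $\eta$ and $i=1,\dots,N$ there are vectors $w_i=\zeta^i_D+O(\eta)$ and $r_i=O(\eta)$ such that:

(a) $w_i$ depends on $A$ only through $Ab,\dots,A^Db$;

(b) if $\Psi\in H$ and $\nabla\Psi(w_i)=r_i$, then some schedule of $\mathcal C_m$ on $(f_\Psi,z_0)$ has $z_K=z^\star$. For $m=1$ its step sizes are positive.

The proof is in Appendix II. By Lemma 2(b), for small $\eta$ there are linear forms $s_1,\dots,s_N$ of norm $O(1)$ such that
$$
s_i|_Z=0,\qquad s_i(w_i)=1,\qquad s_i(w_j)=0\quad(j\ne i). \tag{8}
$$

### C. Hiding a shortcut

The next lemma shows that, whatever points have been queried, a shortcut can be planted at almost any candidate without changing the answers.

**Lemma 4 (Few candidates are exposed).** For every list of $T\ge0$ points in $\mathbb R^d$ there is a set $S$ of at most $2T$ indices with the following property. For each $i\notin S$ and $r\in\mathbb R^d$, some $B\in H$ satisfies:

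(a) $\nabla B(w_i)=r$, and $\nabla B(w_j)=0$ for $j\ne i$;

(b) $B$ and $\nabla B$ vanish at every listed point;

(c) $\|B\|\le C\|r\|$, where $C$ does not depend on the points, on $A$, or on $\eta$.

*Proof.* Let $\bar s_j\in\mathbb R^T$ collect the values of $s_j$ at the listed points. Among the $\bar s_j$, choose a basis of their span that has maximal volume, and let $S_1$ be its index set. By Cramer's rule, every $\bar s_i$ is a combination of this basis with coefficients in $[-1,1]$; this is a barycentric spanner [19]. Choose $S_2$ in the same way among the indices outside $S_1$, and let $S=S_1\cup S_2$.

For $i\notin S$ we obtain linear forms
$$
\phi_1=s_i-\sum_{j\in S_1}\alpha_js_j,\qquad\phi_2=s_i-\sum_{j\in S_2}\alpha_js_j,\qquad|\alpha_j|\le1,
$$
that vanish on $Z$ and at all listed points. Put
$$
\pi=\phi_1\phi_2\,s_i^{\,q-2},\qquad v=r-\tfrac1p\langle r,w_i\rangle\nabla\pi(w_i),\qquad B(z)=\pi(z)\langle v,z\rangle.
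$$
Both $B$ and $\nabla B$ vanish wherever two linear factors of $\pi$ vanish. This gives $B\in H$ and (b). At $w_j$ with $j\ne i$, the factor $s_i$ vanishes, and it is present because $q\ge3$. One of $\phi_1,\phi_2$ also vanishes there, since $S_1$ and $S_2$ are disjoint. Hence $\nabla B(w_j)=0$.

At $w_i$ we have $\pi(w_i)=1$, and Euler's identity gives $\langle\nabla\pi(w_i),w_i\rangle=q$. Thus $\langle v,w_i\rangle=\langle r,w_i\rangle/p$, and
$$
\nabla B(w_i)=v+\langle v,w_i\rangle\nabla\pi(w_i)=r.
$$
Part (c) follows from the bounds on $\alpha_j$, $s_j$, and $w_j$. ∎

The form $B$ depends on the queries, while the objective must be fixed before the method runs. A Gaussian mask reconciles the two, through a standard relative-entropy argument given in Appendix III.

**Lemma 5 (Gaussian mask).** Let $H_0$ be a subspace of $H$, let $G$ be standard Gaussian on $H_0$, and fix $\Delta\in H$ and $\tau>0$. A deterministic procedure reads a fixed number of linear functionals of an unknown element of $H$, choosing each from the earlier readings. Call a list of functionals *blind* if some $M\in H_0$ with $\|M\|\le\tau$ agrees with $\Delta$ on all of them. Then every event $\mathcal E$ determined by the readings satisfies
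$$
\mathbb P_{G+\Delta}(\mathcal E)\ge\mathbb P_G(\mathcal E\text{ occurs and the list read is blind})-\tau/2,
$$
where the subscript is the unknown element.

### D. The price of causality

**Theorem 1 (Hard instances of small value).** Let $N$ be as in Lemma 2. Let $\kappa\ge3$, $0<\theta<\theta_\kappa$, and
$$
1\le T\le N/10,\qquad\varepsilon=\frac{\theta^{T+K}}{2\sqrt\kappa},\qquad0<\delta\le2^{-p}\varepsilon.
$$
There are a dimension $d$, a unit vector $z_0$, and a random polynomial $f=\varphi+\delta\Theta$ with the following properties.

(a) The function $\varphi$ is a quadratic with Hessian spectrum in $[1,\kappa]$, and $\Theta$ is a form of degree $p$ with $0\preceq\nabla^2\Theta(z)\preceq p\|z\|^{p-2}I$. The minimizer of $f$ has norm at most $1$, and $\|\nabla f(z_0)\|\le3$.

(b) Every realization has $V^m_0(f,z_0)\le K$.

(c) Every runnable method fails to reach $\mathcal T_\varepsilon$ within $T$ queries with probability at least $2/3$.

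*Proof.* Draw $A$ from Lemma 1 with budget $T+K$, and use the objectives (7). Let
$$
H_0=\{\Psi\in H:\nabla\Psi(w_j)=0\text{ for }j=1,\dots,N\},
$$
and, given $A$, let $G$ be standard Gaussian on $H_0$. Lemma 4 with the empty list gives forms $\Delta_i\in H$ of norm $O(\eta)$ with $\nabla\Delta_i(w_i)=r_i$ and $\nabla\Delta_i(w_j)=0$ for $j\ne i$. We compare two experiments:
$$
\text{null: }\ \Psi=\sqrt\eta\,G,\qquad\qquad\text{planted: }\ \Psi=\sqrt\eta\,G+\Delta_i,
$$
where $i$ is independent and uniform on $\{1,\dots,N\}$. All estimates below are uniform over methods, so we may fix the seed. Let $\mathcal E$ be the event that each of the first $T$ queries $(x,u,y)$ has $\|Ay-b\|>2\varepsilon$.

*The null experiment.* A method with access only to $h$ can simulate it. It first computes $Ab,\dots,A^Db$, which determine $H_0$ by Lemma 3(a), and draws $G$. It then knows $f_\Psi-h$ and answers each query to $f_\Psi$ with one query to $h$. The simulation uses at most $T+K$ queries, so Lemma 1 gives $\mathbb P_{\rm null}(\mathcal E)\ge9/10$.

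*The planted experiment.* Fix $A$. Each oracle answer then amounts to $d+1$ linear functionals of $\Psi/\sqrt\eta$, namely its value and gradient at the query point. Given any $T$ query points, take $S$ from Lemma 4. For $i\notin S$, take the form $B$ with $r=r_i$. Then
$$
M=(\Delta_i-B)/\sqrt\eta
$$
lies in $H_0$, agrees with $\Delta_i/\sqrt\eta$ on every functional read, and has norm at most some $\tau=O(\sqrt\eta)$. Thus every run is blind for at least $N-2T$ values of $i$. Apply Lemma 5 to each $\Delta_i/\sqrt\eta$, and average over $i$ and $A$:
$$
\mathbb P_{\rm planted}(\mathcal E)\ge\Bigl(1-\frac{2T}N\Bigr)\mathbb P_{\rm null}(\mathcal E)-\frac\tau2\ge0.72-O(\sqrt\eta).
$$

*Convexity.* Let $\mathcal G$ be the event that $\|\nabla^2(\Gamma+\Psi)\|\le1$ on the unit sphere. The forms $\Gamma$ and $\Delta_i$ have coefficients $O(\eta)$, and $\mathbb E\|G\|^2\le\dim H$, so $\mathbb P_{\rm planted}(\mathcal G)\to1$. Fix $\eta$ so small that $\mathbb P_{\rm planted}(\mathcal E\mid\mathcal G)\ge2/3$ for every method. Let $f$ be the planted objective conditioned on $\mathcal G$, so that $\Theta=\frac1p\|z\|^p+\Gamma+\Psi$.

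The Hessian of $\frac1p\|z\|^p$ lies between $\|z\|^{p-2}I$ and $q\|z\|^{p-2}I$, which gives the bounds on $\nabla^2\Theta$. Hence $f$ is $1$-strongly convex with minimizer $z^\star$, and (a) follows. Since $\nabla\Psi(w_i)=r_i$, Lemma 3(b) gives (b).

*Failure.* Suppose $\|\nabla f(z)\|\le\varepsilon$. Strong convexity gives $\|z\|\le\|z^\star\|+\varepsilon\le2$. By Euler's identity, $\|\nabla\Theta(z)\|\le(p/q)\|z\|^q\le2^p$. Therefore $\|Ay-b\|\le\varepsilon+2^p\delta\le2\varepsilon$. On $\mathcal E$, then, no query lies in $\mathcal T_\varepsilon$, which proves (c). ∎

**Theorem 2 (Price of causality).** For even $p\ge4$, $K\ge5$, and $1\le m\le K$,
$$
\tfrac1{10}(2K^2)^{-mK}q^{E_m(K-3)}\ \le\ Q_{p,m}(K)\ \le\ (K+1)^2\,2^{mK}q^{E_m(K+1)}.
$$
Consequently $\log_qQ_{p,m}(K)=E_m(K)+O(mK\log K)$, with an absolute constant. For the full span class and for gradient descent, respectively,
$$
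Q_{p,K}(K)=(p-1)^{K^3/6+O(K^2\log K)},\qquad Q_{p,1}(K)=(p-1)^{K^2/2+O(K\log K)}.
$$

*Proof.* The upper bound is Proposition 1. If $N\ge10$, apply Thm. 1 with $T=\lfloor N/10\rfloor$. Every realization has $V^m_\varepsilon\le V^m_0\le K$, and every method succeeds with probability at most $1/3$ on some realization. Hence $Q_{p,m}(K)\ge N/10$, which also holds trivially when $N<10$. Lemma 2(a) gives the lower bound. The asymptotic statements follow from $0\le E_m(k+1)-E_m(k)\le mk$. ∎

Since $E_m(K)\ge m(K^2-1)/6$, the relative error in the exponent is $O(\log K/K)$, uniformly in $p$ and $m$.

**Remark 1 (Small value, worst-case rate).** Take $p=4$ and $m=K$, fix $\kappa$ and $\theta$, and let $T\to\infty$. Theorem 1 gives quartics of value at most $(1+o(1))(6\log_3T)^{1/3}$ on which $T$ queries leave a gradient of norm at least $\theta^{(1+o(1))T}$. Since $\delta$ is arbitrarily small, they are as close as desired to a quadratic on any given ball.

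It is noted in [1, Remark 2] that the worst-case complexity of a class is at least the largest value $K$ in the class. For classes of polynomials of degree at most $p$, Proposition 1 gives the converse bound $q^{(1/6+o(1))K^3}$. Theorem 2 shows that this exponent cannot be improved.

**Remark 2 (Restricted benchmarks and objectives).** The lower bound survives three natural restrictions.

*Descent schedules.* The iterate $z_1$ in Appendix II is the same for all realizations, and later steps do not use $\nabla f(z_0)$. Each later step either lands on $z^\star$ or multiplies the norm by $O(\eta)$ in a region where $f$ is comparable to $\|z\|^p$. Starting at $z_1$ therefore gives the same lower bound for schedules that decrease $f$ at every step.

*Local schedules.* Along a line through $z_0$, the gradient is a polynomial of degree at most $q$. In the full span class, one distant query can thus be replaced by $q$ queries arbitrarily near $z_0$. If all iterates but the last must stay in a given ball about $z_0$, the price is still $\exp(\Theta(K^3))$ for fixed $p$.

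*Regression objectives.* The form $\|z\|^p$ lies in the interior of the cone of sums of $p$th powers of linear forms [20]. Tightening the event $\mathcal G$ makes each hard objective a least-squares loss plus $\|Cz\|_p^p$ for some matrix $C$, up to an additive constant.

## VI. Conclusion

The minimum-time value controls the query complexity of a polynomial instance, at an exchange rate that we have determined to leading order in the exponent. A value of $K$ costs at most $K+2$ queries on quadratics and $(p-1)^{(1/6+o(1))K^3}$ queries in even degree $p\ge4$. On general smooth strongly convex objectives it gives no finite bound. The instance optimality of Krylov methods thus fails at the first degree where it can, even against gradient descent with well-chosen step sizes.

Our results count exact oracle queries in unrestricted dimension, and the schedules of Sec. V require very precise coefficients. Two questions remain open for polynomial objectives: the price when the benchmark must tolerate errors in its coefficients, and the price when it is limited to one constant step size.

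## Appendix I: Proof of Lemma 1

Choose $\gamma$ with $\theta<\sqrt\gamma<\theta_\kappa$. Let $W=\Xi\,\Xi^\top$, where $\Xi$ is an $n\times n'$ standard Gaussian matrix and $n/n'\to\gamma$. The extreme eigenvalues of $W/n'$ converge to $(1\pm\sqrt\gamma)^2$ [21], and the ratio of these limits is below $\kappa$. So a deterministic multiple $A$ of $W$ satisfies $I\preceq A\preceq\kappa I$ with probability tending to one. Conditioning on this event changes probabilities by $o(1)$, and it suffices to analyze $W$.

Fix the seed. We may assume that the method reads $Wu_1,\dots,Wu_T$ for adaptively chosen orthonormal vectors whose span contains its queries. Let $U=\operatorname{span}(u_1,\dots,u_t)$. In blocks adapted to $U\oplus U^\perp$, define
$$
W_t=W_{\perp\perp}-W_{\perp U}W_{UU}^{-1}W_{U\perp},\qquad b_t=b_\perp-W_{\perp U}W_{UU}^{-1}b_U.
$$
The vector $b_t$ is determined by the history.

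We claim that, given the history, $W_t$ is a standard Wishart matrix of size $n-t$ with $n'-t$ degrees of freedom, as in [17]. This holds for $t=0$. Given the history, reading $Wu_{t+1}$ is equivalent to reading $W_tu_{t+1}$. In an orthonormal basis of $U^\perp$ that begins with $u_{t+1}$, rotation invariance and the Bartlett decomposition give
$$
W_t=\begin{pmatrix}\chi^2&\chi g^\top\\ \chi g&gg^\top+W_{t+1}\end{pmatrix}.
$$
Here $\chi^2$ is chi-squared with $n'-t$ degrees of freedom, $g$ is standard Gaussian, $W_{t+1}$ is Wishart with both parameters reduced by one, and the three are independent. This proves the claim.

Write $b_t=(\beta,b')$ in that basis. Then $b_{t+1}=b'-\beta g/\chi$. Writing $\langle b',g\rangle=\|b'\|\xi$ with $\xi$ standard normal, we get
$$
\|b_{t+1}\|^2\ge\Bigl(\min\{1,\|g\|^2/\chi^2\}-|\xi|/\chi\Bigr)\|b_t\|^2.
$$
As $n\to\infty$ the factor tends to $\gamma$ in probability, uniformly over methods. Hence $\|b_T\|>\theta^T$ with probability $1-o(1)$.

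Finally take $t=T$. For any query $y$, the residual $r=Ay-b$ lies in $WU-b$, so $r_\perp-W_{\perp U}W_{UU}^{-1}r_U=-b_T$. Block elimination gives $r^\top W^{-1}r\ge b_T^\top W_T^{-1}b_T$. Since $W_T\preceq\lambda_{\max}(W)I$, on the event that $W$ has condition number at most $\kappa$ we obtain
$$
\|r\|^2\ge\frac{\lambda_{\min}(W)}{\lambda_{\max}(W)}\|b_T\|^2\ge\frac{\|b_T\|^2}{\kappa}.
$$
Taking $n$ large completes the proof. ∎

## Appendix II: Proof of Lemma 3

Fix $i$, and let $t$ and $(\zeta_k)$ be the corresponding controls and trajectory from Lemma 2(b). We construct iterates for $f_0$ of the form $z_{k+1}=\rho_k\omega_k$, $0\le k\le D$, with $\rho_k>0$ and
$$
\omega_k=\zeta_k+O(\eta),\qquad\omega_k\text{ vanishes above layer }k,\qquad\rho_k^{-1}=O\bigl((\rho_0\eta_1\cdots\eta_k)^{-1}\bigr). \tag{9}
$$
Take $\rho_0=\eta^{-(D+1)^2}$. Since $\eta_1\cdots\eta_D=\eta^{D(D+1)/2}$, the last bound in (9) implies $\rho_k^{-1}=O(\eta^{D+1})$.

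The first step is $z_1=z_0-2\rho_0\nabla f_0(z_0)$. Then $\omega_0=\zeta_0+z_0/\rho_0$, which satisfies (9).

*The rescaled gradient.* Suppose (9) holds at index $j$. Let $\lambda_j=\|\omega_j\|^{p-2}$, which is bounded above and away from zero because $\zeta_j\ne0$. By homogeneity,
$$
\gamma_j:=\frac{\nabla f_0(z_{j+1})}{\delta\rho_j^q}=\lambda_j\omega_j+\nabla\Gamma(\omega_j)+\frac{\nabla\varphi(\rho_j\omega_j)}{\delta\rho_j^q}. \tag{10}
$$
The last term is $O(\rho_j^{1-q})=O(\eta^{D+1})$ and vanishes above layer $j$.

Let $j<D$, and consider the $l$th summand of $\Gamma$ at $\omega_j$.

- If $l\ge j+2$, each of its monomials contains a coordinate of layer $l$ and one of layer $l-1$. Both vanish, so its gradient is zero.
- If $l=j+1$, its gradient is $-\eta_{j+1}P_{j+1}(\omega_j)$, because layer $j+1$ vanishes.
- If $l\le j$, it involves only layers up to $j$, and its weight is at most $\eta\,\eta_{j+1}$.

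Since also $\eta^{D+1}\le\eta\,\eta_{j+1}$, the vector $\gamma_j$ vanishes above layer $j+1$ and
$$
\gamma_j=\lambda_j\omega_j-\eta_{j+1}\bigl(P_{j+1}(\omega_j)+O(\eta)\bigr). \tag{11}
$$

*The induction step.* Suppose (9) holds at all indices below $k$, where $1\le k\le D$. Put $\sigma_k=\lambda_{k-1}+\eta_kt_{k,k-1}$. For small $\eta$ it is positive, bounded, and bounded away from zero. Take the step
$$
z_{k+1}=z_k-\frac{\rho_{k-1}}{\sigma_k}\Bigl(\gamma_{k-1}-\eta_k\sum_{j\in J_k,\ j<k-1}\frac{t_{k,j}}{\lambda_j}\gamma_j\Bigr).
$$
It uses only the gradients at $z_{j+1}$ with $j\in J_k$, so it is a step of (1). For $m=1$ the sum is empty and the step size is positive. Substituting $z_k=\rho_{k-1}\omega_{k-1}$ and (11) gives $z_{k+1}=\rho_k\omega_k$ with
$$
\rho_k=\frac{\rho_{k-1}\eta_k}{\sigma_k},\qquad\omega_k=P_k(\omega_{k-1})+\sum_{j\in J_k}t_{k,j}\,\omega_j+O(\eta).
$$
All vectors used in the step vanish above layer $k$. Comparison with (6) now proves (9) at index $k$. Set $w_i=\omega_D$.

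*Part (a).* The matrix $A$ enters only through $\nabla_yf_0(z)=Ay-b+\delta\|z\|^{p-2}y$. By induction, the $y$-component of $z_k$ lies in $\operatorname{span}(b,\dots,A^{k-1}b)$. The construction of $w_i$ evaluates gradients only at $z_0,\dots,z_D$, so it needs only $Ab,\dots,A^Db$.

*Part (b).* By (10), $\gamma_D=\lambda_Dw_i+O(\eta)$. Define
$$
r_i=\lambda_D\bigl(w_i-z^\star/\rho_D\bigr)-\gamma_D=O(\eta).
$$
Let $\Psi\in H$ satisfy $\nabla\Psi(w_i)=r_i$. The points $z_0,\dots,z_D$ lie in $Z$, where $\nabla\Psi=0$. The same schedule therefore produces the same iterates up to $z_{D+1}$ on $f_\Psi$. At that point
$$
\nabla f_\Psi(z_{D+1})=\delta\rho_D^q(\gamma_D+r_i)=\delta\rho_D^{q-1}\lambda_D\,(z_{D+1}-z^\star).
$$
A gradient step of size $(\delta\rho_D^{q-1}\lambda_D)^{-1}$ gives $z_{D+2}=z^\star$, and $D+2=K$. ∎

## Appendix III: Proof of Lemma 5

Stop the procedure just before it would read a functional that makes its list non-blind. Every initial segment of a blind list is blind, so the event that $\mathcal E$ occurs and the whole list is blind is determined by the stopped run. It suffices to show that the two laws of the stopped run are within $\tau/2$ in total variation.

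Apply Gram–Schmidt to the restrictions of the functionals to $H_0$. That is, subtract from the $t$th functional a combination of the earlier ones, so that the remainder $\ell_t$ acts on $H_0$ as $\langle e_t,\cdot\rangle$ with $e_t\in H_0$ orthogonal to $e_1,\dots,e_{t-1}$. Rescale so that $\|e_t\|\in\{0,1\}$. Given the past, reading $\ell_t$ is equivalent to reading the original functional.

Along any stopped run, a single $M\in H_0$ with $\|M\|\le\tau$ satisfies $\ell_t(\Delta)=\langle e_t,M\rangle$ for all $t$. Bessel's inequality gives
$$
\sum_t\ell_t(\Delta)^2\le\tau^2.
$$
If $e_t=0$, the reading of $\ell_t$ is zero under both laws. If $\|e_t\|=1$, then $\langle e_t,G\rangle$ is standard normal given the past, because under either law the past reveals only the components of $G$ along the earlier $e_s$. The reading is then $\mathcal N(0,1)$ under $G$ and $\mathcal N(\ell_t(\Delta),1)$ under $G+\Delta$.

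By the chain rule, the relative entropy between the two laws is at most $\tau^2/2$. Pinsker's inequality bounds their total variation distance by $\tau/2$. ∎

## References

[1] L. Mudrik, I. Kaminer, and P. P. Khargonekar, "First-order optimization as minimum-time control," arXiv:2608.13915, 2026.

[2] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[3] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed. Springer, 2018.

[4] M. R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[5] C. C. Paige and M. A. Saunders, "Solution of sparse indefinite systems of linear equations," *SIAM J. Numer. Anal.*, vol. 12, 1975.

[6] B. Goujaud, A. Taylor, and A. Dieuleveut, "Quadratic minimization: From conjugate gradient to an adaptive heavy-ball method with Polyak step-sizes," arXiv:2210.06367, 2022.

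[7] R. Fagin, A. Lotem, and M. Naor, "Optimal aggregation algorithms for middleware," *J. Comput. Syst. Sci.*, vol. 66, 2003.

[8] Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang, "Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization," arXiv:2312.03218, 2023.

[9] B. Grimmer, K. Shu, and A. L. Wang, "Beyond minimax optimality: A subgame perfect gradient method," arXiv:2412.06731, 2024.

[10] W. Gao, Y.-C. Chu, Y. Ye, and M. Udell, "Gradient methods with online scaling," arXiv:2411.01803, 2024.

[11] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule," arXiv:2309.07879, 2023.

[12] J. Ma and Y. Chen, "A lower bound for stepsize-based acceleration of gradient descent," arXiv:2608.10418, 2026.

[13] R. Gupta and T. Roughgarden, "A PAC approach to application-specific algorithm selection," *SIAM J. Comput.*, vol. 46, 2017.

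[14] D. Sharma, "Gradient descent with provably tuned learning-rate schedules," arXiv:2512.05084, 2025.

[15] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[16] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proc. STOC*, 2018.

[17] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," in *Proc. COLT*, 2020.

[18] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[19] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[20] B. Reznick, "Sums of even powers of real linear forms," *Mem. Amer. Math. Soc.*, vol. 96, no. 463, 1992.

[21] Z. D. Bai and Y. Q. Yin, "Limit of the smallest eigenvalue of a large dimensional sample covariance matrix," *Ann. Probab.*, vol. 21, 1993.
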